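# On the Right Population Minimizers of Total Bregman Divergences: a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**—Nock, Nielsen and Amari characterized the right population minimizers of total Bregman divergences and of their $L_p$ variants. Once the sample is lifted to the graph of the generator, the minimizers correspond to the points of the graph nearest to the lifted average in the conjugate norm. Their proof solves the first-order optimality equations, for $p=2k/(2k-1)$. We give a shorter proof, which uses Hölder's inequality and one step along a tangent hyperplane. It applies to all $1\le p\le\infty$, needs no second derivative in the interior of the domain, and carries over to the $(u,v)$-geometric structure. We also make precise the condition that the theorem requires at the boundary of the domain.

**Index Terms**—Total Bregman divergences, conformal divergences, population minimizers.

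## 1 Introduction

Centroid-based clustering represents each cluster by a *population minimizer*, a point of least average distortion to the cluster. For an ordinary Bregman divergence, the minimizer in the right argument is the sample average, whatever the generator [2]. Total Bregman divergences [3], [4] measure the gap to a tangent hyperplane orthogonally instead of vertically. The resulting normalizing factor depends on the right argument, which makes minimization in that argument harder.

Nock, Nielsen and Amari solved this problem within their study of conformal divergences. Their central result [1, Theorem 1] turns it into a nearest-point problem on the graph of the generator, for a sequence of $L_p$ normalizations that begins with the Euclidean one. The only proof we know of is theirs, which is a computation at critical points.

Our argument is geometric, and its ingredients have precedents. Reading a total Bregman divergence as a distance to a tangent hyperplane is due to Vemuri, Liu, Amari and Nielsen [3], and was recently recast in terms of polarity in [5]. The projection onto a hyperplane in an arbitrary norm is given by Mangasarian [6]. The closest idea is Briec's duality [7], which equates the distance from a point of a convex set to its complement with the least distance to a supporting hyperplane. Applied to the epigraph of a generator defined on $\mathbb R^d$, that duality explains why the two problems have the same optimal value. We need the minimizers themselves, on a general convex domain, and we obtain them directly, without invoking any of these results.

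This paper provides:

- a short proof of [1, Theorem 1], for every $p\in[1,\infty]$, including the existence of minimizers on $\mathbb R^d$;
- its extension to $(u,v)$-geometric structures, stated without proof as [1, Theorem 3];
- an example showing how the boundary assumption of [1] has to be understood.

The exhaustivity and robustness results of [1] are not revisited.

Section 2 fixes notation and Section 3 states the results. Section 4 discusses the proof and its assumptions, and Section 5 concludes. The proofs are in the Appendix (Section 6).

## 2 Definitions

Let $\mathcal X\subseteq\mathbb R^d$ be convex, and let $\varphi:\mathcal X\to\mathbb R$ be strictly convex and continuously differentiable. Its ordinary Bregman divergence is
$$D_\varphi(x:y)\doteq\varphi(x)-\varphi(y)-(x-y)^\top\nabla\varphi(y).$$
By strict convexity, $D_\varphi(x:y)>0$ whenever $x\ne y$.

Fix $p,q\in[1,\infty]$ with $1/p+1/q=1$, and a constant $K>0$. We study the conformal divergence
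$$D_{\varphi,Kg_p}(x:y)\doteq Kg_p(y)\,D_\varphi(x:y),\qquad g_p(y)\doteq\frac1{\|(-\nabla\varphi(y),1)\|_p}.$$
For finite $p$ this is the factor $g_p=(1+\|\nabla\varphi\|_p^p)^{-1/p}$ of [1]. Total Bregman divergences are the case $p=2$.

The *lift* of $x\in\mathcal X$ is $x^+\doteq(x,\varphi(x))\in\mathbb R^{d+1}$. For a sample $\mathcal S=\{x_1,\dots,x_n\}\subseteq\mathcal X$, put $\bar x^+\doteq\frac1n\sum_i x_i^+$. This is the average of the lifts, and its first $d$ coordinates form the sample average $\bar x$. We compare two functions on $\mathcal X$:
$$F(y)\doteq\frac1n\sum_i D_{\varphi,g_p}(x_i:y),\qquad G(y)\doteq\|\bar x^+-y^+\|_q .$$

**Definition 1.** The set of *right population minimizers* of $D_{\varphi,Kg_p}$ on $\mathcal S$ is
$$\mathcal P\doteq\arg\min_{y\in\mathcal X}\sum_iD_{\varphi,Kg_p}(x_i:y)=\arg\min_{y\in\mathcal X}F(y).$$

In [1], $\varphi$ is twice differentiable and the set $\mathbb B_{\varphi,g}$ of "non-differentiable boundary points" is assumed empty. The sole use of that assumption is to treat every minimizer as a critical point of $F$ in all directions. The proof there also takes the Hessian $\mathrm H\varphi$ to be positive definite. We require these properties only of minimizers that lie on the boundary.

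**Definition 2.** A minimizer $\mu\in\mathcal P$ is *free* if one of the following holds:

(a) $\mu$ is an interior point of $\mathcal X$;

(b) $\varphi$ extends twice differentiably to a neighborhood of $\mu$, with $\mathrm H\varphi(\mu)$ positive definite, and all directional derivatives of the extended $F$ vanish at $\mu$.

Section 4 shows that smoothness of $\varphi$ up to the boundary would not be enough for the theorem to hold.

## 3 Right population minimizers

### 3.1 Case $v=\mathrm{Id}$

For $y\in\mathcal X$, define a vector and an affine function on $\mathbb R^{d+1}$:
$$\nu_y\doteq g_p(y)\,(-\nabla\varphi(y),1),\qquad \ell_y(z)\doteq\nu_y^\top(z-y^+).$$
The zero set of $\ell_y$ is the hyperplane tangent to the graph of $\varphi$ at $y^+$. We have $\ell_y(x^+)=g_p(y)D_\varphi(x:y)$, so averaging gives $F(y)=\ell_y(\bar x^+)$. Since $\|\nu_y\|_p=1$, Hölder's inequality yields
$$F(y)\le\ell_y(z)+\|\bar x^+-z\|_q\qquad\text{for all }z\in\mathbb R^{d+1}.\tag{1}$$
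Taking $z=y^+$ gives
$$F(y)\le G(y).\tag{2}$$

Now fix $\mu\in\mathcal X$ and project $\bar x^+$ onto the tangent hyperplane at $\mu^+$. Explicitly, Hölder's inequality is sharp, so we may choose $w$ with $\|w\|_q=1$ and $\nu_\mu^\top w=1$. As $F(\mu)\ge0$, the point $b\doteq\bar x^+-F(\mu)w$ satisfies
$$\ell_\mu(b)=0,\qquad\|\bar x^+-b\|_q=F(\mu).\tag{3}$$
Let $c\in\mathbb R^d$ consist of the first $d$ coordinates of $b$. Our only lemma says that moving $\mu$ towards $c$ decreases $F$.

**Lemma 1.** *Let $0<t\le1$ and $y\doteq(1-t)\mu+tc$. If $\varphi$ and $\nabla\varphi$ are defined at $y$, then*
$$F(y)\le F(\mu)-\frac{g_p(y)}t\Big(D_\varphi(y:\mu)+(1-t)D_\varphi(\mu:y)\Big).\tag{4}$$

(Proof in Appendix, Subsection 6.1.) At a free minimizer, the projection $b$ must therefore be the point of tangency, which makes (2) an equality there. This gives the theorem.

**Theorem 1.** *Let $1\le p\le\infty$. If right population minimizers exist and are all free, then*
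$$\mathcal P=\arg\min_{\mu\in\mathcal X}\|\bar x^+-\mu^+\|_q,\tag{5}$$
*and $\min F=\min G$. Minimizers exist whenever $\mathcal X$ is compact or $\mathcal X=\mathbb R^d$. In particular, (5) holds unconditionally on $\mathbb R^d$.*

(Proof in Appendix, Subsection 6.2.) Taking $q=2k$ gives [1, Theorem 1], and $q=2$ gives the right population minimizers of total Bregman divergences.

### 3.2 Case $v$ arbitrary

Let $v$ be a bijection from a set $\mathcal Y$ onto $\mathcal X$, and let $u\doteq\nabla\varphi\circ v$. This includes the $(u,v)_\varphi$-geometric structures of [1], in which $u$ and $v$ are $C^1$ bijections of $\mathbb R^d$. The associated $v$-conformal divergence is
$$D^v(x:y)\doteq\frac{K\,D_\varphi(v(x):v(y))}{\|(-u(y),1)\|_p}.$$

**Corollary 1.** *Let $\mathcal S\subseteq\mathcal Y$ be a sample such that $v(\mathcal S)$ satisfies the assumption of Theorem 1, as it always does when $\mathcal X=\mathbb R^d$. Then the right population minimizers of $D^v$ on $\mathcal S$ form the set*
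$$\arg\min_{\mu\in\mathcal Y}\Big\|\frac1n\sum_i v(x_i)^+-v(\mu)^+\Big\|_q .$$

(Proof in Appendix, Subsection 6.3.)

## 4 Discussion

**Comparison with the original proof** — The proof in [1, Subsections 10.3–10.4] first differentiates $F$ to obtain an orthogonality condition. A second lemma applies the chain rule and cancels the Hessian. The proof then computes the gradient of the normalizing factor, raises the resulting equations to the power $q-1$ coordinate by coordinate, and reassembles the $q$-norm. The parity of $q$ is used in taking this power. The outcome is that $F=G$ at critical points.

For minimizers, Lemma 1 replaces all of these steps by the evaluation of one affine function at one point. Inequality (2), which [1] does not state, then gives both inclusions in (5). No norm is differentiated, so $p=1$ and $p=\infty$ need no special care. Interior minimizers at which the Hessian is singular or does not exist are covered as well.

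**The boundary assumption** — One might read $\mathbb B_{\varphi,g}=\emptyset$ as saying only that $\varphi$ is smooth up to the boundary. Under that reading, (5) is false. Take
$$\varphi(x)=x^2,\qquad p=2,\qquad\mathcal X=[-11,\,7.1],\qquad\mathcal S=\{-10,6,7\},$$
so that $G(\mu)^2=(\mu-1)^2+(\mu^2-185/3)^2$. On $\mathcal X$ we have $G>11$ outside $[-10,-7.1]$ and $G>8$ inside it, while $G(-8)<10$. Hence $G$ attains its minimum only at interior points, and $\min G>8$.

On the other hand, $F(7)=290/(3\sqrt{197})<7$. An interior minimizer of $F$ would satisfy $F=G>8$ there, by the first step of Subsection 6.2. So $\mathcal P$ contains only endpoints, and the two sides of (5) are non-empty and disjoint. If the endpoints are removed from $\mathcal X$, then $\mathcal P$ becomes empty while the right side of (5) is unchanged. Thus neither freeness nor existence can be dropped from Theorem 1.

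**A descent step** — On $\mathbb R^d$, Lemma 1 with $t=1$ shows that the update $\mu\leftarrow c$ lowers $F$ by at least $g_p(c)D_\varphi(c:\mu)$. The update is in the spirit of the schemes that decrease a ratio by linearizing its convex denominator, such as the nonlinear inverse power method [8]. We do not claim that it converges to a global minimizer.

## 5 Conclusion

The average divergence to $\mu$ is the distance from the lifted average to the tangent hyperplane at $\mu^+$, so it is at most the distance to $\mu^+$ itself. At a free minimizer the two distances agree, since otherwise a step towards the projection would lower the divergence. These two observations prove the characterization of Nock, Nielsen and Amari for every $L_p$ normalization.

## 6 Appendix

### 6.1 Proof of Lemma 1

Both $\mu^+$ and $b$ lie on the tangent hyperplane at $\mu^+$. So does $(1-t)\mu^++tb$, whose first $d$ coordinates are $y$. Its last coordinate is therefore $\varphi(\mu)+(y-\mu)^\top\nabla\varphi(\mu)$, that is,
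$$(1-t)\mu^++tb=\big(y,\ \varphi(y)-D_\varphi(y:\mu)\big).$$
Applying the affine function $\ell_y$ to both sides gives
$$(1-t)\,g_p(y)D_\varphi(\mu:y)+t\,\ell_y(b)=-g_p(y)D_\varphi(y:\mu).$$
By (1) and (3), $F(y)\le F(\mu)+\ell_y(b)$. Substituting the value of $\ell_y(b)$ gives (4). ∎

### 6.2 Proof of Theorem 1

*Equality at a free minimizer.* Let $\mu\in\mathcal P$ be free, and suppose that $h\doteq c-\mu\ne0$. Put $y=\mu+th$, with $t>0$ small.

- In case (a), $y\in\mathcal X$ and $y\neq\mu$. Then (4) gives $F(y)<F(\mu)$, a contradiction.
- In case (b), both divergences in (4) equal $\frac{t^2}2h^\top\mathrm H\varphi(\mu)h+o(t^2)$ by Taylor's formula. The derivative of $F$ at $\mu$ along $h$ is then at most $-g_p(\mu)\,h^\top\mathrm H\varphi(\mu)h<0$, again a contradiction.

Hence $c=\mu$. The only point of the tangent hyperplane with first coordinates $\mu$ is $\mu^+$, so $b=\mu^+$, and (3) gives $G(\mu)=F(\mu)$.

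*The two sets coincide.* For $\mu\in\mathcal P$ and any $y\in\mathcal X$, this equality and (2) give
$$G(\mu)=F(\mu)\le F(y)\le G(y).$$
So $\mu$ minimizes $G$, and $\min G=\min F$. Conversely, if $y$ minimizes $G$, the two ends of the chain are equal. Then $F(y)=F(\mu)$ and $y\in\mathcal P$. This proves (5).

*Existence.* The function $F$ is continuous, which settles the compact case. For $\mathcal X=\mathbb R^d$, let $C$ be the closed $q$-ball with center $\bar x$ and radius $F(\bar x)$. If $F(\mu)\le F(\bar x)$, then $c\in C$ by (3), and $F(c)\le F(\mu)$ by (4) with $t=1$. Otherwise $\bar x\in C$ already improves on $\mu$. The minimum of $F$ on the compact set $C$ is therefore global. Every point of $\mathbb R^d$ is interior, so all minimizers are free. ∎

### 6.3 Proof of Corollary 1

Since $u=\nabla\varphi\circ v$, we have $D^v(x:y)=D_{\varphi,Kg_p}(v(x):v(y))$. As $v$ is a bijection, $\mu$ is a right population minimizer of $D^v$ on $\mathcal S$ if and only if $v(\mu)$ is one of $D_{\varphi,Kg_p}$ on $v(\mathcal S)$. Apply Theorem 1 to $v(\mathcal S)$. ∎
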